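# The Sharp Constant for Maximal Width Learning on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the error of their maximal width algorithm MW, which is the nearest neighbor rule on $[0,B]$, by about $(4\ln 3)B/(\gamma m)$, where $m$ is the sample size and $\gamma$ the width. We show that the best possible coefficient is $\Lambda/4=0.16568\ldots$, where $\Lambda$ is the Laplace limit. Over distributions whose two classes are at least $2\gamma$ apart, and for $m\ge 2B/\gamma$, the worst-case expected error is $(\Lambda B/(4\gamma)+O(1))/m$. At any fixed confidence level, the same coefficient is sharp in a bound that holds for all distributions and uses the observed sample width. Another width-maximizing algorithm attains the minimax coefficient $1/(4e)$ in expectation, so MW is asymptotically suboptimal by the factor $e\Lambda\approx1.80$.

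*Key words:* Sample width, Nearest neighbor rule, Sharp error bounds

## 1 Introduction

### 1.1 How good is the widest classifier?

Anthony and Ratsaby [2] measure the regularity of a binary function on $[0,B]$ by its *sample width*: the largest $\gamma$ such that the function keeps the correct label within distance $\gamma$ of every sample point. Their Algorithm MW maximizes the width by changing sign halfway between consecutive, oppositely labeled points. Their Theorem 7 states that, with probability at least $1-\delta$, its error is less than

$$\frac2m\left(\frac{2B}{\gamma}\ln3+\ln\frac{32B}{\delta\gamma}\right).\tag{1}$$

This paper determines how far the coefficient $4\ln3\approx4.39$ of $B/(\gamma m)$ can be lowered for MW. The answer is one quarter of the Laplace limit [9],

$$\Lambda=\max_{\lambda>0}\frac{\lambda}{\cosh\lambda}=0.6627434\ldots$$

MW is the nearest neighbor rule [6], and learning with separated classes has been studied in much more general spaces [1, 3, 10, 11]. That work concerns learnability and the order of the error. For the expected error on an interval, the best coefficients we know of come from two standard arguments. The missing mass estimate ([4]; [12, Lemma 19.2]) gives the upper bound $1/(2e)\approx0.184$. The classical random labeling argument [7, Chapter 14] gives the lower bound $1/(4e)\approx0.092$ for every algorithm. These leave open whether MW is minimax optimal. We close the gap, and find that it is not.

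### 1.2 Notation

Let $X=[0,B]$ and $Z=X\times\{-1,1\}$. A sample $\zeta=((x_i,y_i))_{i=1}^m$ consists of independent draws from a distribution $P$ on $Z$. The error of a measurable hypothesis $h$ is $L(h)=P\{h(x)\ne y\}$.

The largest attainable sample width, $\gamma(\zeta)$, is half the least distance between oppositely labeled sample points, and is infinite if only one label occurs. A *width maximizer* is an algorithm whose output equals $y_i$ on $(x_i-\gamma(\zeta),x_i+\gamma(\zeta))\cap X$ for every $i$. The hypothesis $\mathrm{MW}(\zeta)$ gives each point the label of its nearest sample point, with ties resolved to the left.

We say that $P$ *has width* $\gamma$ if the supports of its two classes are at least $2\gamma$ apart. For an algorithm $\mathcal A$, let

$$R(\mathcal A)=\sup\{\mathbb E\,L(\mathcal A(\zeta)):P\text{ has width }\gamma\}.$$

In proofs we usually rescale so that $2\gamma=1$. The domain is then $[0,N]$ with $N=B/(2\gamma)$, and we call a measure *separated* if its classes are at least $1$ apart. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

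## 2 A related problem: the best and worst width maximizers

We begin with the range of performance that width maximization allows. The arguments are mostly standard, and they provide a scale on which to place MW.

**Theorem 1** *Let $0<\gamma\le B/2$ and $m\ge2B/\gamma$.*

*(a) Every algorithm, even a randomized one, has $mR(\mathcal A)\ge B/(4e\gamma)-O(1)$. There is a width maximizer, not depending on $\gamma$, with $mR(\mathcal A)\le B/(4e\gamma)+O(1)$.*

*(b) Every width maximizer has $mR(\mathcal A)\le B/(e\gamma)+O(1)$, and there is one with $mR(\mathcal A)\ge B/(e\gamma)-O(1)$.*

**Proof.** Given $n$ disjoint sets with probabilities $p_j$, a fresh point falls in one that the sample has missed with probability

$$\sum_jp_j(1-p_j)^m\le \frac n{em}.\tag{2}$$

(a) Put mass $1/m$ at each of $1,\dots,\lfloor N\rfloor$ and the remaining mass at $0$, and label these points by independent fair signs. The average error of any algorithm is at least $\lfloor N\rfloor(1-1/m)^m/(2m)$, which gives the lower bound.

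For the upper bound, follow MW at points less than $2\gamma(\zeta)$ from the sample, and use a single fair random sign elsewhere. This is a width maximizer. A fresh example misclassified in the first region belongs to every closest oppositely labeled pair among the $m+1$ examples. By exchangeability, this has probability at most $2/(m+1)$. A fresh example in the second region lies in an interval $[j,j+1)$ missed by the sample. By (2), such examples contribute at most $(N+1)/(2em)$.

The sign can be extracted from the sample, as in [13], by comparing the entries of the first pair $(x_{2j-1},x_{2j})$ that differ. Let $p$ be the largest mass of an atom. The event that there is no such pair adds at most $p^{\lfloor m/2\rfloor}(1-p)+p(1-p)^m=O(1/m)$ to the error.

(b) A width maximizer makes no error on an occupied interval $[j\gamma,(j+1)\gamma)$, so (2) gives the upper bound. For the lower bound, consider the width maximizer that predicts $+1$ only at distance less than $\gamma(\zeta)$ from a positive sample point. Put positive atoms of mass $1/m$ at $3\gamma,4\gamma,\dots$, and divide the remaining mass equally between $(0,-1)$ and $(2\gamma,+1)$. There are at least $B/\gamma-3$ light atoms, and each is misclassified with probability at least $(1-1/m)^m-2(3/4)^m$. □

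## 3 The error of Algorithm MW

### 3.1 The main theorem

**Theorem 2** *For all $B,\gamma>0$ and all $m\ge1$,*

$$R(\mathrm{MW})\le\frac1m\left(\frac\Lambda4\,\frac B\gamma+7\right).$$

*If $m\ge2B/\gamma$, then*

$$R(\mathrm{MW})\ge\frac1m\left(\frac\Lambda4\,\frac B\gamma-O(1)\right).$$

Thus the best width maximizer, MW and the worst width maximizer have coefficients of about $0.092$, $0.166$ and $0.368$. As $B/\gamma\to\infty$ with $m\ge2B/\gamma$, the ratio of $R(\mathrm{MW})$ to the minimax error tends to $e\Lambda=1.8015\ldots$

### 3.2 Proof of the main theorem

*Overview*

The lower bound comes from equally spaced atoms with alternating labels. The difficulty is to show that no other positions, masses or labels do better. This cannot be done one atom at a time, since an atom between two heavy atoms of the other class can contribute more than its share.

We pass to a Poisson sample and divide the support into cells. A cell can be misclassified only when it is empty. From the resulting missing mass bound we subtract terms for events on which an empty cell is nevertheless classified correctly. We then separate the variables in these terms, and show that repeating a label does not pay.

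Throughout, $g(\lambda)=\lambda e^{-\lambda}$ and $\lambda_*$ is the maximizer of $\lambda/\cosh\lambda$. Numerically,

$$\lambda_*=1.1996786\ldots,\qquad q_*=e^{-\lambda_*}=0.3012910\ldots,\qquad c=\frac\Lambda2=\frac{g(\lambda_*)}{1+q_*^2}=0.3313717\ldots$$

*The related problem on chains*

A *chain* is a sequence of $n$ cells with masses $\lambda_i\ge0$, in which some disjoint pairs of consecutive cells are *linked*. A linked pair will represent two cells with the same label. Cutting all links divides the chain into *segments*. An end of a segment is *closed* if a link was cut there, and *open* otherwise. Only the two ends of the chain are open.

Write $g_i=g(\lambda_i)$ and $q_i=e^{-\lambda_i}$. The chain has the following *terms*.

**Type $\mathrm I_k$.** For each odd $k\ge1$ and each $i$ such that $i-k-1,\dots,i+k+1$ lie in one segment,
$$g_i\prod_{j=1}^k(q_{i-j}q_{i+j})\,(1-q_{i-k-1}q_{i+k+1}).$$

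At each closed end, number the cells of the segment $[0],[1],\dots$ from that end, and let $[-1]$ be the cell linked to $[0]$.

**Type II.** If the segment has at least two cells, $\;g_{[0]}\,q_{[1]}\,(1-q_{[-1]})$.

**Type III.** If it has at least four cells, $\;g_{[1]}\,q_{[-1]}q_{[0]}q_{[2]}\,(1-q_{[3]})$.

A term is *owned* by the cell in its factor $g$. The *value* of the chain is $V=\sum_i g_i-\sum_TT$, where $T$ runs over all terms.

**Lemma 3** *Every chain of $n$ cells has $V\le c(n+\frac12)$.*

The proof uses an estimate in one variable.

**Lemma 4** *Let $\Psi$ be twice continuously differentiable on $[0.2,2.85]$, with*
$$\Psi(\lambda_*)=0,\qquad\Psi'(\lambda_*)=\sigma,\qquad\Psi''(\lambda)\le g''(\lambda)+s/\lambda^2,$$
*where $0\le s\le0.116$. Put $\kappa=0.33-s$ if $\sigma\le0$, and $\kappa=0.25-s$ if $\sigma>0$. If $t=\sigma\lambda_*/\kappa$ lies in $[-\frac12,\frac15]$, then*
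$$\Psi\le\kappa\,(-t-\ln(1-t))\quad\text{on }[0.2,2.85].\tag{3}$$

**Proof.** Let $\rho(\lambda)=\lambda/\lambda_*-1-\ln(\lambda/\lambda_*)$. By Taylor's theorem, $\Psi\le\Theta$, where

$$\Theta(\lambda)=g(\lambda)-g(\lambda_*)+(\sigma-g'(\lambda_*))(\lambda-\lambda_*)+s\rho(\lambda).$$

We have $\Theta''=(s-\phi)/\lambda^2$ with $\phi(\lambda)=\lambda^2(2-\lambda)e^{-\lambda}$. The function $\phi$ is log-concave on $(0,2)$ and nonpositive afterwards. Hence $\Theta$ is concave on one interval and convex on either side of it. At the endpoints, the restrictions on $s$ and $t$ give

$$\Theta(0.2)\le-0.257+|\sigma|+0.959s<0,\qquad \Theta(2.85)\le-0.0973+1.651\max(\sigma,0)+0.511s<0.$$

It therefore suffices to bound $\Theta$ on the interval where it is concave.

Evaluating $\phi$ at $0.75$, $\lambda_*$ and $1.5$ shows that $\phi\ge0.33$ on $[0.75,\lambda_*]$ and $\phi\ge0.25$ on $[\lambda_*,1.5]$. The function $\Xi(\lambda)=\sigma(\lambda-\lambda_*)-\kappa\rho(\lambda)$ is maximized at $\bar\lambda=\lambda_*/(1-t)\in[0.75,1.5]$, where it equals the right side of (3). The functions $\Theta$ and $\Xi$ have the same value and slope at $\lambda_*$, and $\Theta''\le\Xi''$ between $\lambda_*$ and $\bar\lambda$. So $\Theta$ has a stationary point between these two points, and $\Theta\le\Xi$ there. This stationary point maximizes $\Theta$ on its concave part. □

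Since the right side of (3) is $\max\Xi$, it increases with $s$ and, for either sign of $\sigma$, with $|\sigma|$.

*Bounding the value of a chain*

**Proof of Lemma 3.** We use induction on $n$, the case $n=0$ being trivial. If some $g_i\le c/2$, delete cell $i$. The terms of the two remaining chains are terms of the original chain, and all terms are nonnegative. Therefore $V\le c(n-1)+c+c/2$, as required. Since $g(0.2)$ and $g(2.85)$ are less than $c/2$, we may now assume that every $\lambda_i$ lies in $[0.2,2.85]$.

Give each term a weight $\tau$. The weights of types $\mathrm I_k$, II and III are, respectively,

$$\tau_k=g(\lambda_*)q_*^{2k}(1-q_*^2),\qquad d=0.05,\qquad f=0.01.$$

Put
$$a=\tau_1=0.029832\ldots,\qquad A=\sum_{k\text{ odd}}\tau_k=g(\lambda_*)-c=0.030080\ldots$$

Let $T_*$ be the value of a term $T$ when all masses equal $\lambda_*$. We use the tangent inequality familiar from geometric programming [8],

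$$T\ge\tau\left(1+\ln\frac{T_*}\tau\right)+\tau\ln\frac T{T_*}.$$

Call the first summand the *credit* of the term. It equals $\tau_k$ for type $\mathrm I_k$, exceeds $0.07099$ for type II, and exceeds $0.00629$ for type III.

The inequality $1-qq'\ge\sqrt{(1-q^2)(1-q'^2)}$ now separates the variables completely, and gives

$$V-cn\le\sum_i\Delta_i,\qquad\Delta_i=A-(\text{credits owned by }i)+\Phi_i(\lambda_i)-\Phi_i(\lambda_*),$$

where

$$\Phi_i(\lambda)=g(\lambda)-u\ln g(\lambda)+v\lambda-\frac w2\ln(1-e^{-2\lambda})-z\ln(1-e^{-\lambda}).$$

Here $u,v,w,z$ are the total weights of the terms in which cell $i$ occurs through a factor $g_i$, $q_i$, $1-q_iq_j$ or $1-q_i$, respectively. Since $\sinh x\ge x$ for $x\ge0$, the function $\Psi=\Phi_i-\Phi_i(\lambda_*)$ has the form required in Lemma 4, with $s=u+w/2+z$ and (to six decimal places)

$$\sigma=-0.060161+0.166443\,u+v-0.099839\,w-0.431211\,z.\tag{4}$$

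We claim that, over each segment,

$$\sum\Delta_i\le\frac c4\times(\text{number of open ends}),\tag{5}$$

where $c/4>0.0828$. As there are two open ends in all, this will prove the lemma. Let the segment have $\ell$ cells. The *depth* of a cell is its position, counted from $0$, from the nearer end.

Consider first a cell of depth $j\ge4$. It occurs only in terms of type I, and $s\le2A<0.061$. In a doubly infinite segment, its $\sigma$ would be the derivative at $\lambda_*$ of

$$g(\lambda)-\sum_{k\text{ odd}}g(\lambda)e^{-2k\lambda}(1-e^{-2\lambda})=\frac\lambda{2\cosh\lambda},$$

which is zero. A term of type $\mathrm I_k$ involving the cell can be absent from the actual segment only if $2k+2>j$. Thus

$$|\sigma|\le\epsilon_j:=\sum_{k\text{ odd},\ 2k+2>j}(2k+1)\tau_k<0.0018,$$

and Lemma 4 gives $\Psi\le4\epsilon_j^2$. The cell owns a term of type $\mathrm I_k$ for every odd $k<j$. Also $\sum_{j\ge4}\epsilon_j=\sum_{k\ge3}(2k-2)(2k+1)\tau_k<0.0071$, with $k$ odd here and below. The cells of depth at least $4$ on one side of the segment therefore contribute at most

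$$\sum_{k\ge5}(k-3)\tau_k+4(0.0018)(0.0071)<0.0001.\tag{6}$$

All other cells appear in the table below. Its columns $u$ and $v$ record the contributions of types $\mathrm I_1$, II and III, with square brackets marking a contribution that may be absent. The column $r$ bounds the number of terms of type $\mathrm I_1$ or III that contain the cell in their last factor. The ranges for $\sigma$ and $s$ follow from (4) and three observations.

- Each of these $r$ occurrences lowers $\sigma$ by at most $0.00432$ and raises $s$ by at most $0.01492$.
- Only a linked cell (the first three rows) can occur in the last factor of a type II term, and it does so at most once. This lowers $\sigma$ by at most $0.02157$ and raises $s$ by $0.05$.
- Terms of type $\mathrm I_k$ with $k\ge3$ occur only if $\ell\ge9$. Together they change $\sigma$ by an amount in $[-0.00005,0.00155]$ and raise $s$ by at most $0.0005$.

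The last column is $A$, minus the credit, plus the larger value of (3) at the two ends of the range of $\sigma$, rounded upwards.

| Cell | $u$ | $v$ | $r$ | range of $\sigma$ | $s\le$ | $\Delta_i\le$ |
|---|---|---|---|---|---|---|
| $\ell=1$ | $0$ | $[f]$ | 0 | $[-0.082,0]$ | 0.05 | $0.0442$ |
| closed end, depth 0, $\ell=2,3$ | $d$ | $[d]+[f]$ | 0 | $[-0.074,0.009]$ | 0.1 | $-0.0272$ |
| closed end, depth 0, $\ell\ge4$ | $d$ | $f+[f]$ | 1 | $[-0.068,0]$ | 0.116 | $-0.0284$ |
| closed end, depth 1, $\ell\ge4$ | $f$ | $d+[f\text{ or }a]$ | 1 | $[-0.013,0.023]$ | 0.026 | $0.0257$ |
| closed end, depth 2, $\ell\ge6$ | $a$ | $a+f$ | 1 | $[-0.020,0]$ | 0.046 | $0.0013$ |
| open end, depth 0, $\ell\ge2$ | $0$ | $[d]$ | 1 | $[-0.065,0]$ | 0.016 | $0.0385$ |
| open end, depth 1, $\ell\ge4$ | $0$ | $[f\text{ or }a]$ | 1 | $[-0.065,0]$ | 0.016 | $0.0385$ |
| open end, depth 2, $\ell\ge6$ | $a$ | $a$ | 1 | $[-0.030,0]$ | 0.046 | $0.0024$ |
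| depth 3 | $a$ | $2a$ | 2 | $[-0.005,0.0061]$ | 0.061 | $0.0004$ |
| middle, $\ell=3$ | $0$ | $[d]+[d]$ | 0 | $[-0.061,0.040]$ | 0 | $0.0372$ |
| middle, $\ell=5$, both ends closed | $a$ | $2f$ | 0 | $[-0.036,0]$ | 0.03 | $0.0031$ |
| middle, $\ell=5$, otherwise | $a$ | $[f]$ | 0 | $[-0.056,0]$ | 0.03 | $0.0069$ |

For example, the third row has $\kappa=0.214$ and $t=-0.38120\ldots$, so (3) is less than $0.01247$ and $\Delta_i<0.03009-0.07099+0.01247<-0.0284$.

If $\ell\ge6$, the table and (6) show that the cells on the side of a closed end contribute at most

$$-0.0284+0.0257+0.0013+0.0004+0.0001<0.$$

Those on the side of an open end contribute at most $2(0.0385)+0.0024+0.0004+0.0001<0.08$. A segment with $\ell=1$ has an open end and contributes at most $0.0442$. For the remaining lengths, adding the entries gives these bounds.

| | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell=5$ |
|---|---|---|---|---|
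| no open end | $-0.0544$ | $-0.0172$ | $-0.0054$ | $-0.0023$ |
| one open end | $0.0113$ | $0.0485$ | $0.0743$ | $0.0812$ |
| two open ends | $0.0770$ | $0.1142$ | $0.1540$ | $0.1609$ |

So (5) holds in every case. □

*From measures to chains*

Let $\mu$ be a finite separated measure on $[0,N]\times\{-1,1\}$. Since position determines label, we regard $\mu$ as a measure on $[0,N]$. Let $\Pi$ be a Poisson process with intensity $\mu$. For $x$ in the support, let $W(x)$ be the probability that $\Pi$ is empty or that some point of $\Pi$ nearest to $x$ has the wrong label.

**Lemma 5** $\displaystyle\int W\,d\mu\le c\left(N+\tfrac32\right)$.

**Proof.** Divide the support into *runs*, the maximal consecutive portions with one label. Consecutive runs are separated by *gaps* of length at least $1$. A run of diameter $D$ is *short* if $D<1$, *medium* if $1\le D<2$, and *long* otherwise.

*Step 1: long runs.* We show that a long run contributes at most $c(D+\frac12)$ to the integral. Place its endpoints at $0$ and $D$, so that the other label does not occur in $(-1,D+1)$. We use the inequality $(\lambda+\beta)e^{-\lambda}\le e^{\beta-1}$.

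Suppose $2\le D<3$, and let $\lambda,\lambda'$ be the masses of $[0,1)$ and $(D-1,D]$. An error in either of these sets requires that set to be empty. An error in $[1,D-1]$ requires the whole run to be empty. By convexity, $e^{q/e-1}\le0.368+0.164q$ for $q\in[0,1]$. So the contribution is at most

$$g(\lambda)+g(\lambda')+e^{-1-\lambda-\lambda'}\le0.368+(\lambda'+0.164)e^{-\lambda'}<0.802<2.5c.$$

Suppose $3\le D<6$. An error in $[1,D/2]$ requires $[0,D/2]$ to be empty. Each half of the run therefore contributes at most $\max_\lambda(g(\lambda)+e^{-1-\lambda})=e^{1/e-1}$, and $2e^{1/e-1}<1.07<3.5c$.

If $D\ge6$, each half contributes at most $\int e^{-\mu[0,x]}d\mu(x)\le1$, and $2<6.5c$.

*Step 2: forming chains.* Define the *excess* $\xi$ of a short run to be $D$, that of a medium run to be $D-1$, and that of a gap to be its length minus $1$. A short run forms one cell. A medium run forms two: the points at distance at most $\max(\frac12,\xi)$ from its left endpoint, and the rest. Any two points of a cell are less than $1$ apart. If there are $n$ cells and the total excess is $E$, then

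$$n+E+\sum_{\text{long runs}}(D+1)\le N+1.\tag{7}$$

We group consecutive short and medium runs into chains with the following property.

$(*)$ The total excess of the runs and gaps of the chain is less than $1$. If its last run is omitted from the sum, the total is less than $\frac12$.

Begin with one run, and append gaps and runs from left to right while $(*)$ holds, stopping at any long run. If the bound $\frac12$ would fail, start a new chain at the next run. The completed chain and the following gap then have excess at least $\frac12$. If only the bound $1$ would fail, make the next run a chain by itself and start again after it. These two cuts are charged to an excess of at least $1$. No excess is charged twice. So if there are $b$ long runs, there are at most $1+b+2E$ chains.

Link the two cells of each medium run, with one exception: if a chain ends in two medium runs, leave the last one unlinked. In that case the final segment has exactly three cells, so it has no terms of type I or III.

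*Step 3: each chain contributes at most its value.* Let $x$ lie in cell $i$. An error at $x$ requires this cell to be empty, which has probability $q_i$. Each term owned by $i$ is $\lambda_i$ times the probability of the following event: cell $i$ and the cells in the factors $q$ are empty, while some cell in the last factor is occupied. For fixed $i$ these events are disjoint. It suffices to show that there is no error at $x$ on any of them.

The $j$th run from the run of $x$, on either side, is at distance at least $j$ from $x$. It has the wrong label exactly when $j$ is odd.

For type $\mathrm I_k$, the cells $i-k,\dots,i+k$ are short runs and are empty. So every wrongly labeled point of $\Pi$ is at distance at least $k+2$. The occupied cell has the correct label. Let $\xi$ be the excess of its run, and let $E'$ be the total excess of the run of $x$ and the intervening runs and gaps. If the occupied cell is to the right, its points are within distance
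$$k+1+E'+\max(\tfrac12,\xi)$$
of $x$. If it is to the left, they are within distance $k+1+E'+\frac12+\xi$, and its run is not last in the chain. By $(*)$, both quantities are less than $k+2$.

For type III, $x$ lies in a short run, and both adjacent runs are entirely empty. The preceding estimate applies with $k=1$.

For type II, $x$ lies in a linked medium run, of excess $\xi$, whose other cell is occupied. This gives a correctly labeled point within distance $1+\xi<2$, nearer than every wrongly labeled point on the same side. On the opposite side, the nearest cell of the adjacent run is empty. If that run is short, wrongly labeled points on this side are at distance at least $3$. If it is medium, they are at distance at least $\frac32$. In the latter case the linking rule ensures that the run of $x$ is not last, so $1+\xi<\frac32$ by $(*)$.

Finally, Lemma 3, Step 1 and (7) give

$$\int W\,d\mu\le cn+\frac c2(1+b+2E)+\sum_{\text{long runs}}c\left(D+\tfrac12\right)\le c(N+1)+\frac c2.\qquad\square$$

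*Final steps*

Let $P$ be separated, let $m\ge2$, and fix $x$ in the support. Order examples by distance from $x$. Among ties put wrong labels first, and break remaining ties by independent uniform marks. Let $F(\omega)$ be the probability that a draw precedes the marked example $\omega$. The probability that MW errs at $x$ is at most

$$m\int_{\text{wrong}}(1-F)^{m-1}\,dP\le m\int_{\text{wrong}}e^{-(m-1)F}\,dP\le\frac m{m-1}W(x),$$

where $W$ is defined for $\mu=(m-1)P$. The last inequality holds because $(m-1)\int_{\text{wrong}}e^{-(m-1)F}dP$ is the probability that the first Poisson point is wrongly labeled.

Write $K=c(N+\frac32)$. Lemma 5 gives

$$m\,\mathbb EL(\mathrm{MW}(\zeta))\le\frac{m^2}{(m-1)^2}K\le\left(1+\frac6m\right)K.$$

If $K\le m$, this is at most $K+6\le cN+7$. If $K>m$ or $m=1$, the same bound follows from $L\le1$. Since $cN=\Lambda B/(4\gamma)$, the upper bound is proved.

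For the lower bound, let $n=\lfloor N\rfloor$ and $m\ge4N$. Put mass $p=\lambda_*/m$ at each of $1,\dots,n$ and the remaining mass at $0$, and give $i$ the label $(-1)^i$. Atom $i$ is misclassified when its nearest occupied atom is at an odd distance $k$. For $k\le j_i=\min(i-1,n-i)$, the nearest occupied atom is at distance $k$ with probability

$$(1-(2k-1)p)^m-(1-(2k+1)p)^m.$$

Since $0\le e^{-t}-(1-t/m)^m\le t^2e^{-t}/m$ for $0\le t\le m$, atom $i$ is misclassified with probability at least

$$\sum_{k\text{ odd}}\left(q_*^{2k-1}-q_*^{2k+1}\right)-O(q_*^{2j_i})-O(1/m).$$

The series equals $q_*/(1+q_*^2)=c/\lambda_*$. Multiplying by $p$ and summing over $i$ gives $m\,\mathbb EL\ge cN-O(1)$. This completes the proof of Theorem 2. □

## 4 Implications for sample-based bounds

The bound (1) makes no assumption on $P$, and its width is read from the sample. We now obtain the sharp coefficient in that setting. We use the Efron–Stein inequality [5, Chapter 3] in the following form: if $G$ is a function of independent variables and $G_i$ does not depend on the $i$th variable, then $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$.

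### 4.1 Concentration of the error

Fix a point $x$ and take at least $m-1$ independent draws. Let $J(x)$ be the open interval between consecutive sample points that contains $x$. It may be unbounded, and it is empty if $x$ is a sample point. The mass of the part of $J(x)$ on either side of $x$ (including $x$) exceeds $t$ with probability at most $(1-t)^{m-1}$. Integrating gives

$$\mathbb E\,P(J(x))\le\frac2m,\qquad\mathbb E\,P(J(x))^3\le\frac{48}{m^3}.\tag{8}$$

The same holds if we use only the draws from a part $P_0\le P$ and measure the interval by $P_0$.

**Lemma 6** *If $P$ is separated on $[0,N]$ and $m\ge2$, then $\operatorname{Var}L(\mathrm{MW}(\zeta))\le48N/m^2$.*

**Proof.** Choose one point $b_j$ inside each of the at most $N$ gaps between runs. Delete example $i$, and form the intervals $J(b_j)$ from the remaining sample. Restoring the example changes the hypothesis only if $x_i$ lies in some $J(b_j)$, and then only on that interval. The expected squared change in the error is therefore at most $\sum_j\mathbb E\,P(J(b_j))^3$. Now apply (8) and the Efron–Stein inequality. □

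### 4.2 A bound in terms of the observed width

**Theorem 7** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For every $B>0$, every distribution $P$ on $Z$ and every $m$, with probability at least $1-\delta$, either $\gamma(\zeta)=0$ or*

$$L(\mathrm{MW}(\zeta))\le\frac1m\left(\frac\Lambda4\,\frac B{\gamma(\zeta)}+C_\delta\left(1+\frac B{\gamma(\zeta)}\right)^{2/3}\right).$$

*For no $\delta$ can $\Lambda/4$ be replaced by a smaller constant.*

**Proof.** We may assume $m\ge2$. Put $N(\zeta)=B/(2\gamma(\zeta))$, and let $N$ be the least $t\ge1$ with $\Pr(N(\zeta)\le t)\ge\delta/3$. If there is no such $t$, then $\Pr(\gamma(\zeta)>0)\le\delta/3$ and we are done. Otherwise,

$$\Pr(\max(1,N(\zeta))<N)\le\delta/3.\tag{9}$$

Rescale so that $B=N$. We shall approximate $P$ by a separated distribution.

Say that two examples *conflict* if they have opposite labels and are less than $1$ apart. Let $M$ be the largest number of disjoint conflicting pairs in $\zeta$. Deleting an example lowers $M$ by at most $1$, and at most $2M$ examples can do so. Hence $\operatorname{Var}M\le2\,\mathbb EM$. Since $\Pr(M=0)\ge\delta/3$, Chebyshev's inequality gives $\mathbb EM\le6/\delta$.

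Let $\epsilon=N^{-1/3}/4$. From each class in each interval $I_j=[j,j+1)$, *trim* the leftmost and rightmost pieces of mass $\epsilon/m$, splitting atoms by independent marks if necessary. If the class has mass at most $2\epsilon/m$ in $I_j$, trim all of it. Call $I_j$ *critical* if the support of the untrimmed part contains a conflicting pair whose left point is in $I_j$.

A critical interval yields two trimmed pieces in $I_j\cup I_{j+1}$, each of mass $\epsilon/m$, such that every point of one conflicts with every point of the other. If the pair lies in one interval, take one piece of each label there. Otherwise take the two pieces that lie between its points and carry their respective labels. The sample meets both pieces with probability at least

$$m(m-1)(\epsilon/m)^2(1-2\epsilon/m)^{m-2}\ge\epsilon^2/4.$$

Pieces arising from distinct indices $j$ of the same parity are disjoint. So if there are $k$ critical intervals, then $\mathbb EM\ge k\epsilon^2/8$, and $k=O_\delta(N^{2/3})$.

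Let $P_0$ be the untrimmed part outside the critical intervals. Form $P'$ by moving all other mass to the labeled point $(N+1,+1)$, and form $\zeta'$ by moving the corresponding examples. Then $P'$ is separated. Write $h=\mathrm{MW}(\zeta)$ and $h'=\mathrm{MW}(\zeta')$. By Theorem 2 and Lemma 6, with probability at least $1-\delta/3$ the $P'$-error of $h'$ is at most

$$\big(cN+O_\delta(\sqrt N)\big)/m.\tag{10}$$

On the event $\gamma(\zeta)>0$, the error $L(h)$ exceeds the $P'$-error of $h'$ by at most the sum of four quantities. We bound the expectation of each on that event.

(i) *The trimmed mass.* This is at most $4\epsilon(N+1)/m$.

(ii) *The mass of critical intervals missed by the sample.* By (2), its expectation is at most $k/(em)$.

(iii) *The error of $h$ at points less than $1$ from the sample.* Take $m+1$ examples. Call one *bad* if the others have positive width and it is misclassified by a nearest neighbor at distance less than $1$. If two examples coincide in position and differ in label, only those two can be bad. Otherwise each bad example conflicts with a neighbor in sorted order. Conflicting neighbors form disjoint paths, so at most $3(M+1)$ examples are bad. By exchangeability, the expectation is at most $3(\mathbb EM+1)/(m+1)$.

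(iv) *The $P_0$-mass on which $h\ne h'$.* Form the intervals $J(x)$ from the examples drawn from $P_0$. The two hypotheses can differ only on intervals that contain a trimmed example, a critical interval or the point $N+1$. Apply (8), conditioning on the trimmed example in the first case. The expectation is at most $2(4\epsilon(N+1)+k+1)/m$.

The total expectation is $O_\delta(N^{2/3})/m$. By Markov's inequality, the sum is $O_\delta(N^{2/3})/m$ except with probability $\delta/3$. Combining this with (9) and (10) proves the bound.

For sharpness, take the alternating distribution from the proof of Theorem 2, and let $N\to\infty$ with $m\ge4N$. Lemma 6 shows that $mL(\mathrm{MW}(\zeta))\ge cN-N^{2/3}$ with probability tending to one, while $B/\gamma(\zeta)\le2N$ always. □

The leading coefficient is smaller than that of (1) by a factor of more than $26$. The bound (1) does cover every width maximizer and depends only logarithmically on $1/\delta$, whereas we have not optimized $C_\delta$.

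## 5 Conclusions and further work

For binary classification on an interval, the error bound for Algorithm MW can be improved to the coefficient $\Lambda/4$ and no further. Equally spaced, alternately labeled atoms, each sampled about $1.2$ times on average, are asymptotically the worst case. Maximizing the width does not itself determine the coefficient. The predictions made far from the sample can move it from $1/(4e)$ to $1/e$, and the midpoint rule is not the best choice.

We have not shown that Theorem 7 holds with logarithmic dependence on $1/\delta$. It would also be interesting to find the corresponding constants for three or more labels, and in the plane, where the densest packing no longer admits an alternating labeling.
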